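# Marginal Hazard Ratios in Exponentially Tilted Target Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods transport a treatment effect to a chosen target population by exponentially tilting the covariate distribution. For survival outcomes, the effect is commonly reported as the hazard ratio of a marginal Cox model. We study when that model can hold in several tilted populations at once, assuming bounded covariates and no model for survival given the covariates. If it holds for a set of targets of positive measure, then it holds for all targets, with the same hazard ratio. When the covariates are prognostic, this ratio is a fraction $i/j$ with $i,j\le m$, where $m$ is the largest multiplicity of a complex zero of the covariate moment generating function. For unimodal densities and gap-free lattice distributions, all such fractions occur. For a scalar covariate with a smooth positive density, $K$ sites can share any other hazard ratio only if their survival curves agree to order $1/K$, and this order is attained. The largest possible spread of site-specific hazard ratios is also of order $1/K$, up to a factor $\log K$. We give bounds for arbitrary bounded covariates and show that the restrictions are only logarithmically stable under departures from proportional hazards.

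## 1 Introduction

Multi-site studies are often asked to report a treatment effect for a population other than the one that supplied the data. The Federated Adaptive Causal Estimation (FACE) framework of Han, Hou, Cho, Duan and Cai (2021) does this for a flexibly specified target. It links sites by an exponential tilt of their covariate distributions (Qin 1998), and it borrows from sites that share the target's conditional outcome distribution. Matching-adjusted indirect comparisons use the same tilt (Signorovitch et al. 2010).

Carrying this approach over to hazard ratios is difficult. Han et al. suggest an extension to marginal structural models (Hernán et al. 2001), but they caution that a marginal model posited in one population will not hold in a shifted one. Nevertheless, analysts routinely fit a Cox model at each site and attribute differences between the hazard ratios to case mix. Proportional hazards in both trial and target is also an explicit assumption of recent transport methods (Shook-Sa et al. 2026). We therefore ask which hazard ratios are possible when a marginal Cox model holds across exponentially tilted populations.

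Most related work starts from a conditional Cox model. Averaging over covariates then typically changes the hazard ratio and destroys proportionality (Gail et al. 1984; Martinussen and Vansteelandt 2013), with positive stable frailties as a known exception (Hougaard 1986). The papers closest to ours are Remiro-Azócar (2022), Phillippo et al. (2025) and Chandler and Ishak (2026). They show, under specified conditional models, how marginal effects depend on the population. This leaves open what other conditional distributions can achieve.

A second strand does not fix the conditional model. In a single population, a marginal model can be prescribed freely (Evans and Didelez 2024). At the other extreme, suppose a hazard ratio other than one is preserved by every reweighting. The Jensen argument used to explain non-collapsibility (Daniel et al. 2021) then forces the covariates to be irrelevant. That argument uses mixtures of populations, and a mixture of tilts is generally not a tilt. To our knowledge, the intermediate case has not been studied.

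We make three contributions. First, we show that a marginal Cox model valid for a flexible target has a constant hazard ratio, and we identify its possible values. Values other than one do occur, so the caution of Han et al. has exceptions. Second, we obtain rates for finitely many sites, including a sharp $1/K$ law. Third, we measure how the conclusions weaken when hazards are only approximately proportional.

Section 2 gives the setting. Section 3 constructs outcome distributions that obey a Cox model in many populations. Section 4 states the limits on all such distributions. Section 5 gives examples, and Section 6 discusses the implications. Proofs are in the Supplementary Material.

## 2 Setting and Notation

Let $X$ denote the covariates, and let $Z=\psi(X)\in\mathbb R^q$ be the basis of the density ratio model, without its intercept. Let $T^{(a)}>0$ be the potential event time under treatment $a\in\{0,1\}$. We scale time so that the follow-up window, however short, is $[0,1]$. For a reference population $P$, define

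$$L(z)=E\,e^{z^\top Z}\quad(z\in\mathbb C^q),\qquad \frac{dP_\gamma}{dP}=\frac{e^{\gamma^\top Z}}{L(\gamma)}\quad(\gamma\in\mathbb R^q).$$

**Assumption 1.**

(a) *Exponential tilt:* each site or target has covariate distribution $P_\gamma$ for some $\gamma$.

(b) *Bounded basis:* $Z$ is not constant and, after scaling, $\|Z\|_1\le1$.

(c) *Shared response:* the distribution of $T^{(a)}$ given $X$ does not depend on $\gamma$.

(d) *Follow-up:* $T^{(a)}$ has a density on $[0,1]$, and $0<P(T^{(a)}>1)<1$.

Parts (a)–(c) are the density ratio model, the compact support condition and the site ignorability condition of FACE. Our statements concern potential outcomes, so confounding and censoring play no role.

A *response model* is a pair of conditional survival functions $s_a(t\mid Z)=P(T^{(a)}>t\mid Z)$. The marginal survival function is $S_a(t,\gamma)=E_\gamma s_a(t\mid Z)$, with hazard $h_a(t,\gamma)$. Put

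$$\ell_a(\gamma)=\log S_a(1,\gamma),\qquad \theta(\gamma)=\ell_1(\gamma)/\ell_0(\gamma).$$

We say that *the Cox model holds at $\gamma$* if

$$S_1(t,\gamma)=S_0(t,\gamma)^{\theta(\gamma)},\qquad 0\le t\le1. \tag{1}$$

Both the baseline hazard and the hazard ratio may depend on $\gamma$. We call $Z$ *prognostic* if $s_0(t\mid Z)$ is nonconstant for some $t\le 1$. By uniqueness of Laplace transforms, this means that $S_0(t,\gamma)$ depends on $\gamma$.

Let $m$ be the supremum of the multiplicities of the complex zeros of $L$. For $q>1$, we use the multiplicities of the irreducible components of the zero set. Define

$$\mathcal F_m=\{i/j:\ i,j\text{ integers},\ 1\le i,j\le m\}.$$

Our sharpest rates use one further condition.

**Assumption 2.** The basis is scalar, and $Z$ has a positive, continuously differentiable density $p$ on $[-1,1]$.

Under Assumption 2, $m$ is finite (see the proof of Lemma 4).

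**Remark 1.** Suppose the Cox model holds at two sites until the survival curves reach zero. The density ratio is bounded, so $\log S_a$ differs between the sites by a bounded amount while tending to $-\infty$. The two hazard ratios are therefore equal. This argument is unavailable on a limited window.

## 3 Method

We construct response models in three steps. Step 1 reduces the task to finding a function of the tilt whose powers have bounded unbiased estimators based on one patient. Steps 2 and 3 supply such a function for all targets and for $K$ sites, respectively.

### 3.1 Step 1: From Estimable Powers to Survival Curves

Let $\mathcal G$ be a set of tilts and let $n\le\infty$. Suppose that a real function $u$ and functions $f_0=1,f_1,f_2,\dots$ satisfy

$$E_\gamma f_j(Z)=u(\gamma)^j\quad(\gamma\in\mathcal G),\qquad |f_j|\le b^j,\qquad j\le n. \tag{2}$$

Choose $\alpha_0,\alpha_1>0$, taking them to be integers at most $n$ if $n$ is finite. Set

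$$s_a(t\mid Z)=e^{-\alpha_at}\sum_{j}\binom{\alpha_a}{j}\{\delta_0(1-e^{-t})\}^jf_j(Z). \tag{3}$$

The sum is $1+O(\delta_0)$ and its time derivative is $O(\delta_0)$. Hence (3) is a survival function for small $\delta_0>0$, depending only on $b,\alpha_0,\alpha_1$. On $\mathcal G$,

$$S_a(t,\gamma)=\left[e^{-t}\{1+\delta_0(1-e^{-t})u(\gamma)\}\right]^{\alpha_a},$$

so the Cox model holds with hazard ratio $\alpha_1/\alpha_0$.

If $n=\infty$, we may instead take

$$s_0(t\mid Z)=e^{-t},\qquad s_1(t\mid Z)=e^{-t}\sum_j\frac{(-\delta_0t)^j}{j!}f_j(Z),\qquad 0\le t\le 1. \tag{4}$$

These are survival functions for the same reason. Both marginal curves are exponential on $\mathcal G$, and the hazard ratio is $1+\delta_0u(\gamma)$.

### 3.2 Step 2: Construction for All Targets

If $u$ has simple poles at zeros of $L$ of multiplicity $n$, then $Lu,\dots,Lu^n$ are all entire. The next result shows that they can be Laplace transforms of the required kind.

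**Proposition 1.** *Suppose Assumption 1(b) and one of the following conditions hold.*

*(i) $q=1$, and $Z$ has a density $p$ on an interval, inside which $\min\{P(Z\le x),P(Z\ge x)\}\le Cp(x)$.*

*(ii) In suitable affine coordinates, the support of $Z$ consists of all integer points in its convex hull.*

*Then, for each integer $n\le m$, condition (2) holds on $\mathcal G=\mathbb R^q$ with a nonconstant $u$. In case (i), $u$ can be chosen to separate any two given tilts.*

Condition (i) covers all unimodal densities and all densities bounded away from zero.

### 3.3 Step 3: Construction for Finitely Many Sites

With $K$ sites, we can place the singularities of $u$ at distance of order $K$ from the real axis, regardless of where $L$ vanishes. Fix $\Gamma>0$, write $I=[-\Gamma,\Gamma]$, and consider sites

$$-\Gamma=\gamma_1<\dots<\gamma_K=\Gamma. \tag{5}$$

**Proposition 2.** *Under Assumption 2, for all large $K$ and all sites (5), condition (2) holds on $\mathcal G=\{\gamma_1,\dots,\gamma_K\}$ with $n=\infty$ and $u(\Gamma)-u(-\Gamma)\ge c/K$. Moreover,*

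$$\sup_{\gamma\in I}|E_\gamma f_j(Z)-u(\gamma)^j|\le b^j(C/K)^K. \tag{6}$$

*The positive constants $b,c,C$ depend only on $p$ and $\Gamma$.*

## 4 Theoretical Guarantees

### 4.1 Flexibly Specified Targets

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Either the Cox model fails at Lebesgue almost every $\gamma$, or it holds at every $\gamma$ and $\theta(\gamma)$ is constant.*

*(b) In the second case, if $Z$ is prognostic, then $\theta\in\mathcal F_m$.*

*(c) Under either condition of Proposition 1, every $\theta\in\mathcal F_m$ arises in this way from a response model in which $Z$ is prognostic.*

**Corollary 1.** *Under Assumption 1, if two sites obey Cox models with different hazard ratios, then the Cox model is false for almost every target.*

The proof is in Supplement S.3. Its key step is that a hazard ratio equals a ratio of two pairwise comparison probabilities, and so extends meromorphically in $\gamma$. The logarithm of a survival probability, in contrast, branches at each pole. The two facts can be reconciled only if $\theta$ is a ratio of pole orders, or if there are no poles.

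### 4.2 Finitely Many Sites

For the sites (5), let $\mathrm{Sp}_K(\theta)$ be the supremum of

$$\max_{a,k,l}\ \sup_{t\le1}|S_a(t,\gamma_k)-S_a(t,\gamma_l)|$$

over response models that obey the Cox model with hazard ratio $\theta$ at every site. By Remark 1, a common ratio is automatic under complete follow-up.

**Theorem 2.** *Under Assumptions 1 and 2, for each fixed $\theta>0$, as $K\to\infty$,*

$$\mathrm{Sp}_K(\theta)\asymp\begin{cases}1,&\theta\in\mathcal F_m,\\ 1/K,&\theta\notin\mathcal F_m.\end{cases}$$

*The constants depend on $p,\Gamma,\theta$, but not on the positions of the interior sites.*

We next let each site have its own hazard ratio. Fix $\kappa\in(0,1/4]$ and require

$$\kappa\le S_a(1,0)\le1-\kappa,\qquad a=0,1. \tag{7}$$

Let $\mathrm{Het}_K$ be the supremum of $\max_{k,l}|\theta(\gamma_k)-\theta(\gamma_l)|$ over response models that satisfy (7) and obey the Cox model at every site. This is the largest heterogeneity that case mix can explain.

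**Theorem 3.** *Under Assumption 1, the following hold for large $K$ and $n$.*

*(a) Under Assumption 2, all sites (5) satisfy*

$$c/K\le\mathrm{Het}_K\le C(\log K)/K.$$

*(b) For any scalar $Z$, all sites (5) satisfy $\mathrm{Het}_K\le C\sqrt{(\log K)/K}$.*

*(c) For any $q$, suppose the sites lie in $[-\Gamma,\Gamma]^q$ and occupy each of its $n^q$ congruent subcubes. Then $\mathrm{Het}_K\le C(\log n)/\sqrt n$.*

*The constants depend only on $\Gamma,\kappa,q$, and in (a) also on $p$.*

The proofs are in Supplements S.4 and S.5. Rolle's theorem converts the $K$ model equations into many real zeros of an entire function. That function is then exponentially small on a disc with radius of order $K$. As a result, the poles of the survival probabilities nearly cancel on a large disc, and only distant poles can produce variation between sites.

### 4.3 Approximately Proportional Hazards

Let $\mathrm{Het}(\epsilon)$ be the supremum of the oscillation of $\theta$ on $[-\Gamma,\Gamma]^q$ over response models that satisfy (7) and

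$$|h_1(t,\gamma)-\theta(\gamma)h_0(t,\gamma)|\le\epsilon\,h_0(t,\gamma) \tag{8}$$

for every $\gamma$ in this cube and almost every $t\le1$.

**Theorem 4.** *Write $\Lambda=\log(1/\epsilon)$ and let $\epsilon$ be small. Under Assumption 1, $\mathrm{Het}(\epsilon)\le C(\log\Lambda)/\sqrt\Lambda$. Under Assumptions 1 and 2,*

$$c\,\frac{\log\Lambda}{\Lambda}\le\mathrm{Het}(\epsilon)\le C\,\frac{(\log\Lambda)^2}{\Lambda}.$$

**Remark 2.** A spread $d>0$ in hazard ratios forces a departure from proportional hazards, but the departure can be as small as $\exp\{-c\,d^{-1}\log(1/d)\}$. Passing a goodness-of-fit test is therefore weak evidence that a hazard ratio is transportable.

## 5 Examples

**Binary covariates.** Suppose $Z$ consists of indicators, with arbitrary dependence, such as the comorbidities in the vaccine study of Han et al. Before scaling, $L$ has degree at most one in each $e^{z_i}$, so it has no repeated factor and $m=1$. If $Z$ is prognostic, only the null hazard ratio can hold for a flexible target.

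**Averages of uniform variables.** If $Z$ is the average of $j$ independent uniform variables on $[-1,1]$, then $L(z)=\{\sinh(z/j)/(z/j)\}^j$ and $m=j$. A prognostic uniform covariate permits only $\theta=1$. A triangular covariate permits exactly $1/2$, $1$ and $2$.

**An allele count.** Let $Z\sim\mathrm{Binomial}(2,\pi)$, so that tilting changes $\pi$. For any survival curves $G_0$ and $G_1$, use the following response model.

| | $Z=0$ | $Z=1$ | $Z=2$ |
|---|---|---|---|
| $s_0$ | $G_0^2$ | $G_0G_1$ | $G_1^2$ |
| $s_1$ | $G_0$ | $(G_0+G_1)/2$ | $G_1$ |

Then $S_1=(1-\pi)G_0+\pi G_1$ and $S_0=S_1^2$. The marginal hazard ratio is $1/2$ in every population, however strongly $Z$ predicts survival.

**An unbounded covariate.** Let $Z\sim\mathrm{Poisson}(e^\gamma)$, $s_0=e^{-t/2}$ and $s_1=(1-t/2)^Z$. The Cox model holds everywhere with $\theta(\gamma)=e^\gamma$. Thus Assumption 1(b) cannot be dropped.

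## 6 Discussion

Under the model behind FACE, a marginal Cox model for a flexible target is either false for almost every target, or its hazard ratio needs no reweighting at all. In particular, a meta-regression of hazard ratios on covariate means, with proportional hazards throughout and a nonzero slope, corresponds to no response model. An extension of FACE can instead target a quantity such as $\theta(\gamma)$, which is defined without (1) and is a smooth function of two target means.

Our results concern populations rather than estimators, and their constants are not explicit. They give no numerical bound for a network of five sites. Theorem 2 is sharp in order, but Theorems 3(a) and 4 leave logarithmic gaps, and we do not claim that the distribution-free rates are optimal. The converse in Theorem 1(c) remains open for general multivariate continuous covariates.

---

# Supplementary Material

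Section S.1 collects preliminary results, Section S.2 proves the propositions, and Sections S.3–S.5 prove the theorems. Three ideas are borrowed. Analytic continuation in exponential families follows Linnik (1968). Dividing a transform by one of its zeros comes from mean-periodic functions (Schwartz 1947). Eliminating logarithms by Rolle's theorem is in the spirit of Khovanskii (1991).

The *transform* of a measure $\nu$ is $\hat\nu(z)=\int e^{z^\top x}\nu(dx)$. We write $M_{a,t}(z)=E\{e^{z^\top Z}s_a(t\mid Z)\}$, so that $S_a(t,\cdot)=M_{a,t}/L$ is meromorphic. Constants may change between lines, and $K$ is sufficiently large.

## S.1 Preliminary Results

We use three published results.

**Krein's theorem** (Rosenblum and Rovnyak 1994, Theorems 6.17–6.18, after a rotation). Let $G\not\equiv0$ be entire and a quotient of bounded analytic functions in each of the right and left half-planes. Then $G$ has exponential type $\max_\pm\limsup_{x\to\infty}x^{-1}\log|G(\pm x)|$.

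**Cartan's estimate** (Levin 1996, §11.3). Let $F$ be entire with $|F(0)|=1$, and let $0<\eta\le1/8$. On $|z|\le R$, outside finitely many discs whose radii sum to at most $\eta R$,

$$\log|F(z)|\ge-C\log(1/\eta)\,\log\max_{|\zeta|=2eR}|F(\zeta)|,$$

where $C$ is an absolute constant.

**The Madych–Nelson inequality** (1992, Lemma 1). There is a constant $c_q$ with the following property. Divide a cube in $\mathbb R^q$ into $n^q$ congruent subcubes and choose one point in each. If $n\ge c_q(k+1)$, every polynomial of degree at most $k$ is bounded on the cube by $e^{2qc_q(k+1)}$ times its largest absolute value at these points.

**Lemma 1.** *There are transforms $B_0,B_1$ of nonzero sub-probability measures on $\{\|x\|_1\le2\}$ such that*

$$B_0+B_1=L^2\{1-S_0(1,\cdot)S_1(1,\cdot)\},$$

*and $\varphi=B_1/B_0$ satisfies $|\varphi(\gamma)-\theta(\gamma)|\le\epsilon$ wherever (8) holds. In particular, $\varphi=\theta$ wherever the Cox model holds.*

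*Proof.* This is the pairwise form of the average hazard ratio (Kalbfleisch and Prentice 1981). Draw two independent patients, with bases $Z$ and $Z'$, and assign one to each arm. Let $\mathcal E_a$ be the event that the patient in arm $a$ fails first and by time 1. Put $B_a(z)=E\{e^{z^\top(Z+Z')}1_{\mathcal E_a}\}$. Then

$$B_a(\gamma)=L(\gamma)^2\int_0^1S_0(t,\gamma)S_1(t,\gamma)h_a(t,\gamma)\,dt,$$

which gives both claims. ∎

**Lemma 2.** *Let $0\le\mu\le\nu$ be nonzero finite measures on $\mathbb R$ with compact support. If $G=\hat\mu/\hat\nu$ is entire, it is constant.*

*Proof.* If the supports lie in $[-r,r]$, then $e^{\mp rz}\hat\mu$ and $e^{\mp rz}\hat\nu$ are bounded on $\pm\operatorname{Re}z>0$. Also $0\le G\le1$ on $\mathbb R$. By Krein's theorem, $G$ has exponential type zero. By Phragmén–Lindelöf and Liouville, such a function is constant if it is bounded on a line. ∎

**Lemma 3.** *For each $\sigma>0$ there is $\delta>0$ such that the following holds. If $W$ is entire, $|W|\le e^{\sigma K}$ on $|z|=K$, and $W$ has at least $K/5$ zeros in $I$, then $|W|\le e^{-K}$ on $|z|\le\delta K$.*

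*Proof.* Divide out $\lceil K/5\rceil$ zeros and apply the maximum principle. For $|z|\le\delta K$ and $\delta<1/2$,

$$|W(z)|\le e^{\sigma K}\left(\frac{\delta K+\Gamma}{K-\Gamma}\right)^{\lceil K/5\rceil}\le e^{\sigma K}(2\delta)^{K/5}.$$

Choose $\delta$ small. ∎

**Lemma 4.** *Under Assumption 2, let $M(z)=\int e^{zs}f(s)p(s)\,ds$ with $0\le f\le1$, and let $R$ be large. Suppose that each zero $w$ of $L$ with $|w|\le R$, of multiplicity $m_w$, satisfies one of the following:*

*(i) $|M^{(i)}(w)|\le R^{-2}$ for $0\le i<m_w$;*

*(ii) $M$ has at least $m_w$ zeros, counted with multiplicity, within $4R^{-3}$ of $w$.*

*Then $|(M/L)'|\le C/R$ on $I$.*

*Proof.* Write $z=x+iy$. Integration by parts and the Riemann–Lebesgue lemma give, uniformly as $|z|\to\infty$,

$$zL(z)=p(1)e^z-p(-1)e^{-z}+o(e^{|x|}).$$

The main term is a multiple of $\sinh(z-x_0)$ for some real $x_0$. Hence

$$|L(z)|\ge c\,e^{|x|}/|z| \tag{9}$$

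for large $|z|$ outside the discs of radius $1/4$ about the points $x_0+i\pi j$, $j\in\mathbb Z$. By Rouché's theorem, each distant disc contains exactly one zero $w$, which is simple. The minimum principle for $L(z)/(z-w)$ gives $|L'(w)|\ge c/|w|$. Thus $m$ is finite, the zeros lie in a vertical strip, and $O(R)$ of them have modulus at most $R$. None is real.

The function $M$ is uniformly bounded on unit discs about the zeros. Under (ii), factoring out the $m_w$ nearby zeros gives $M^{(i)}(w)=O(R^{-3})$ for $i<m_w$. So (ii) implies (i).

Fix $\gamma\in I$ and a height $y_j=\pi(j+1/2)\in[R/4,R/2]$. Integrate $M(z)/\{L(z)(z-\gamma)^2\}$ around the strip $|y|\le y_j$. The vertical sides vanish in the limit, by (9) and $|M(z)|\le e^{|x|}$. The residue at $\gamma$ is $(M/L)'(\gamma)$. Each zero of $L$ contributes $O(R^{-2})$, by (i). Using (9) and conjugate symmetry on the horizontal sides,

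$$|(M/L)'(\gamma)|\le\frac CR+C\int_{\mathbb R}\frac{e^{-|x|}|M(x+iy_j)|}{R+|x|}\,dx.$$

The functions $e^{iy_js}$ are orthogonal on $[-1,1]$, so Bessel's inequality gives

$$\sum_j|M(x+iy_j)|^2\le C\int_{-1}^1e^{2xs}ds\le\frac{Ce^{2|x|}}{1+|x|}.$$

There are order $R$ admissible heights. Averaging over them and applying Cauchy–Schwarz bounds the average integral by

$$CR^{-1/2}\int_{\mathbb R}\frac{dx}{(1+|x|)^{1/2}(R+|x|)}\le\frac CR.\qquad∎$$

## S.2 Proofs of Propositions 1 and 2

Let $\nu$ be a complex measure on a bounded interval, and suppose $\hat\nu$ vanishes at $w$ to order at least $j$. Then

$$g(x):=\int_{y>x}\frac{(y-x)^{j-1}}{(j-1)!}e^{w(y-x)}\nu(dy)=-\int_{y\le x}\frac{(y-x)^{j-1}}{(j-1)!}e^{w(y-x)}\nu(dy). \tag{10}$$

Thus $g$ vanishes outside the interval. Fubini's theorem for $\operatorname{Re}z>\operatorname{Re}w$, followed by continuation, gives $\hat g(z)=\hat\nu(z)/(z-w)^j$.

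*Proof of Proposition 1.* (i) Let $w$ be a zero of $L$ of multiplicity at least $n$. It is not real, and $\bar w$ has the same multiplicity. Take $\nu(dy)=p(y)\,dy$ and $j\le n$. The two forms of (10) give

$$|g(x)|\le C\min\{P(Z\le x),P(Z\ge x)\}\le Cp(x).$$

So $(\gamma-w)^{-j}=E_\gamma\{g(Z)/p(Z)\}$ is the mean of a bounded function, and so is its conjugate. Put $u(\gamma)=\operatorname{Re}\{\xi/(\gamma-w)\}$. By partial fractions, each $u^j$ with $1\le j\le n$ is a linear combination of these means. Taking real parts gives (2). A suitable $\xi\in\mathbb C$ separates any two given tilts.

(ii) Here $L$ is a Laurent polynomial in $\zeta=(e^{z_1},\dots,e^{z_q})$. The exponential map is locally biholomorphic, so $m$ is the largest exponent of an irreducible factor of $L$ that is not a monomial. Choose such a factor $F$ with $F^n\mid L$. If $F$ can be normalized to have real coefficients, put $Q=F$. Otherwise put $Q=F\bar F$, where the bar conjugates coefficients. Then $Q$ is real, $Q^n\mid L$, and $Q$ has no zero in the positive orthant.

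Take a monomial $\zeta^\beta$ appearing in $Q$ and set $u=\zeta^\beta/Q$, which is nonconstant. Newton polytopes $\mathcal N(\cdot)$ add under multiplication. For $j\le n$, therefore,

$$\mathcal N(Lu^j)=j\beta+\mathcal N(L/Q^j)\subseteq j\mathcal N(Q)+\mathcal N(L/Q^j)=\mathcal N(L).$$

Every exponent $x$ in $Lu^j$ is thus in the support of $Z$. Define $f_j(x)$ as the coefficient of $\zeta^x$ in $Lu^j$, divided by $P(Z=x)$. ∎

*Proof of Proposition 2.* Put $R=2K$ and $\Sigma=\{iy:R\le|y|\le2R\}$.

*Interpolating one pole.* For $w\in\Sigma$, let $r=\pi/(2|w|)$ and

$$\Phi_w(z)=\prod_{k=1}^K\frac{\sinh\{r(z-\gamma_k)\}}{\sinh\{r(w-\gamma_k)\}}.$$

The $k$th denominator has modulus $\cosh(r\gamma_k)$. Each factor is therefore the transform of a measure on $\{-r,r\}$ with total variation one. Since $Kr<1$, we have $\Phi_w=\hat\mu_w$ for a measure on $[-1,1]$ with total variation at most one. Moreover,

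$$\Phi_w(w)=1,\qquad\Phi_w(\gamma_k)=0,\qquad\sup_I|\Phi_w|\le(C/K)^K.$$

Apply (10) with $j=1$ to $\nu=p\,dy-L(w)\mu_w$. This gives a function $g_w$ on $[-1,1]$ with

$$\hat g_w(z)=\frac{L(z)-L(w)\Phi_w(z)}{z-w}.$$

Because $w$ is imaginary, integration by parts bounds both $|L(w)|$ and $|\int_x^1e^{wy}p(y)\,dy|$ by $C/R$. Hence $|g_w|\le C/R$.

*Choosing $u$.* With the principal square root, define

$$V(\zeta)=\left(\frac{\zeta^2+1}{\zeta^2+4}\right)^{1/2},\qquad U(\zeta)=\zeta\,\frac{1-V(\zeta)}{1+V(\zeta)},\qquad u(z)=U(z/R).$$

The function $u$ is analytic off $\Sigma$, continuous up to each side of $\Sigma$, and real on $\mathbb R$. Since $\operatorname{Re}V\ge0$,

$$|U(\zeta)|\le|\zeta|\min\{1,\ 3/|\zeta^2+4|\}.$$

Thus $|u|\le3$ and $u(\infty)=0$. Also $U'(0)=1/3$, so $u(\Gamma)-u(-\Gamma)\ge c/K$.

*Interpolating the powers.* For $j\ge1$, Cauchy's formula with contours shrunk onto $\Sigma$ gives

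$$u(\gamma)^j=\int_\Sigma\frac{\rho_j(w)}{\gamma-w}\,|dw|,\qquad|\rho_j|\le3^j/\pi.$$

Set $f_j=p^{-1}\operatorname{Re}\int_\Sigma\rho_j(w)g_w\,|dw|$. The length of $\Sigma$ is $2R$, so $|f_j|\le C3^j$. Finally,

$$E_\gamma f_j(Z)-u(\gamma)^j=-\operatorname{Re}\int_\Sigma\rho_j(w)\frac{L(w)\Phi_w(\gamma)}{L(\gamma)(\gamma-w)}\,|dw|.$$

This vanishes at the sites and satisfies (6) for a suitable $b$. ∎

## S.3 Proof of Theorem 1 and Corollary 1

(a) For each $t$, the function $\log S_1(t,\cdot)-\theta\log S_0(t,\cdot)$ is real analytic on $\mathbb R^q$. If (1) holds on a set of positive measure, it therefore holds everywhere. Lemma 1 then gives $\ell_1=\varphi\ell_0$.

Restrict all functions to a real line and its complexification, and suppose that $\varphi$ is nonconstant there. Differentiating gives $\ell_0=J$, where

$$J=\frac{\ell_1'-\varphi\ell_0'}{\varphi'}. \tag{11}$$

The functions $\varphi$ and $\ell_a'=S_a'(1,\cdot)/S_a(1,\cdot)$ are meromorphic on $\mathbb C$, so $J$ is too. The derivative of a meromorphic function has no residues. Since $\ell_0'=J'$, the function $S_0(1,\cdot)$ has no poles, and Lemma 2 shows that it is constant.

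Exchanging the arms shows that $S_1(1,\cdot)$ is constant as well. Then $\varphi$ is constant, a contradiction. Hence $\theta=\varphi$ is constant on every line, and so on $\mathbb R^q$.

(b) Fix $t$ such that $S_0=S_0(t,\cdot)$ is nonconstant, and write $S_1=S_1(t,\cdot)$. By Lemma 2 on a suitable line, $S_0$ is not entire. It therefore has order $n_0<0$ along some irreducible component of $\{L=0\}$. Let $n_1$ be the order of $S_1$ along the same component.

The identity $dS_1/S_1=\theta\,dS_0/S_0$ extends from $\mathbb R^q$ to $\mathbb C^q$. Taking residues along the component gives $n_1=\theta n_0$, so $n_1<0$. Both $LS_a$ are entire, so $n_a\ge-m$. Hence $\theta=n_1/n_0\in\mathcal F_m$.

(c) For $\theta=i/j$, use Proposition 1 with $n=\max(i,j)$, and (3) with $(\alpha_0,\alpha_1)=(j,i)$.

Corollary 1 follows from (a). ∎

## S.4 Proof of Theorem 2

For $\theta\in\mathcal F_m$, the lower bound follows from (3) and Proposition 1(i), with $u(\Gamma)\ne u(-\Gamma)$. The upper bound is trivial. For any $\theta$, Proposition 2 and (3) with $(\alpha_0,\alpha_1)=(1,\theta)$ give $\mathrm{Sp}_K(\theta)\ge c/K$.

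It remains to prove the upper bound for $\theta\notin\mathcal F_m$. Exchanging the arms if necessary, assume $\theta<1$. Fix $t$, write $S_a=S_a(t,\cdot)$, and put $A_a=M_{a,t}/M_{a,t}(0)$. Then $A_0,A_1,L$ are transforms of probability measures on $[-1,1]$, so they and their derivatives are bounded by $e^{|z|}$. Define the entire function

$$W=A_1'A_0L-\theta A_1A_0'L-(1-\theta)A_1A_0L'=A_0A_1L\left(\frac{S_1'}{S_1}-\theta\frac{S_0'}{S_0}\right).$$

The function $\log S_1-\theta\log S_0$ vanishes at all sites. By Rolle's theorem, $W$ has at least $K-1$ zeros in $I$. Lemma 3 gives $|W|\le e^{-K}$ on $|z|\le\delta K$.

We now verify the hypothesis of Lemma 4 for $M_{1,t}$, with $R=\delta_1K$ and a small constant $\delta_1\le\delta/2$.

*Multiple zeros.* The function $L$ has finitely many multiple zeros $w$. Apply Cartan's estimate to $A_0A_1L$ on a fixed disc containing them, with $\eta$ a small multiple of $K^{-3}$. Around each $w$, this gives a circle of radius at most $K^{-3}$ on which $|A_0A_1L|\ge K^{-C}$.

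Let $n_a\ge-m$ be the number of zeros minus poles of $S_a$ inside this circle. The argument principle gives $|n_1-\theta n_0|\le K^Ce^{-K}$. If $n_1<0$, then $n_0<0$, and $\theta$ is within $K^Ce^{-K}$ of the finite set $\mathcal F_m$. This is impossible for large $K$. So $n_1\ge0$, which gives condition (ii) of Lemma 4.

*Simple zeros.* Put $F=A_0L$ and $\beta=\min(\theta,1-\theta)$. Apply Cartan's estimate with radius $2R$ and $\eta=1/8$. It gives a constant $C_1\ge3/\beta$, independent of $\delta_1$, and a radius $R'\in[R,2R]$ such that $|F|>2e^{-C_1R}$ on $|z|=R'$.

By the coarea formula,

$$\int_0^\infty\operatorname{length}\{z:|z|<R',\ |F(z)|=\lambda\}\,d\lambda=\iint_{|z|<R'}|F'|\le e^{5R}.$$

So there is a regular value $\lambda\in(e^{-C_1R},2e^{-C_1R})$ whose level set in this disc has length at most $e^{(C_1+5)R}$. The level set is a finite union of disjoint smooth Jordan curves.

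By the maximum principle, $|F|<\lambda$ inside each curve, so the curves are not nested. Their common exterior in the disc is connected, and $|F|>\lambda$ there. The origin lies in this exterior. Every zero of $L$ in the disc lies inside a curve.

Where $F\ne0$, define $Q=|A_1|\,|A_0|^{-\theta}|L|^{\theta-1}$, so that $Q(0)=1$. Locally, $Q$ is the modulus of an analytic function with derivative $WA_0^{1-\theta}L^\theta/F^2$. Along paths in the disc on which $|F|\ge\lambda$, it therefore changes at rate at most $e^{-K+(2C_1+2)R}$.

Any point on a curve can be reached from the origin by such a path of length at most $e^{(C_1+6)R}$: follow the straight segment, and detour along each curve that it meets. Taking $\delta_1\le1/(3C_1+8)$ gives $Q\le2$ on all the curves. There,

$$|A_1|\le2|A_0|^\theta|L|^{1-\theta}\le2\lambda^\beta e^{2R}\le4e^{-R}.$$

The maximum principle extends this bound to their interiors. Thus $|M_{1,t}(w)|\le4e^{-R}\le R^{-2}$ at every zero $w$ of $L$ with $|w|\le R$. This is condition (i) of Lemma 4 for simple zeros.

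Lemma 4 now gives $|S_1'|\le C/K$ on $I$, uniformly in $t$. At the sites, $S_0=S_1^{1/\theta}$, and $x\mapsto x^{1/\theta}$ is Lipschitz on $[0,1]$. Both arms therefore vary by at most $C/K$. ∎

## S.5 Proofs of Theorems 3 and 4

All the upper bounds follow from one lemma.

**Lemma 5.** *Let $q=1$, and suppose Assumption 1 and (7) hold. Assume either that*

*(i) $\theta=\varphi$ on a set $\mathcal G\subset I$ of $K$ points, or that*

*(ii) $|\theta-\varphi|\le K^{-10K}$ on $\mathcal G=I$.*

*Then the oscillation of $\theta$ on $\mathcal G$ is at most $C\sqrt{(\log K)/K}$. Under Assumption 2, it is at most $C(\log K)/K$.*

*Proof.* Write $M_a=M_{a,1}$. Density ratios are bounded on $I$. By (7), the functions $L$, $M_a$, $|\ell_a|$ and $\theta$ are therefore bounded above and away from zero there. The same holds for $B_0$ and $B_1$: it holds at a point of $\mathcal G$ by Lemma 1, and hence throughout $I$.

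If $\sup_I|\varphi'|\le1/K$, the conclusion is immediate. Otherwise,

$$N=B_1'B_0-B_1B_0'=B_0^2\varphi'$$

satisfies $|N(x_*)|\ge c/K$ at some $x_*\in I$. With $J$ as in (11), put

$$D=\ell_1-\varphi\ell_0=\ell_0(\theta-\varphi),\qquad F=NLM_0M_1,\qquad W=F^2(J'-\ell_0').$$

Both $FJ$ and $F\ell_0'$ are fixed polynomials in $L,M_a,B_a$ and their derivatives. So is $W=F(FJ)'-F'(FJ)-F(F\ell_0')$. Hence $N,F,W$ are entire and bounded by $Ce^{C|z|}$. On $I$, we have $D'=\varphi'(J-\ell_0)$.

*The function $W$ is small.* In case (i), Lemma 3 shows that $N$ has $n<K/5$ zeros in $I$, since otherwise $|N(x_*)|\le e^{-K}$. Removing them leaves at most $n+1$ intervals. By Rolle's theorem, $D'$ has at least $K-1$ zeros, so $J-\ell_0$ has at least $K-1-n$ zeros in these intervals. A second application of Rolle's theorem gives at least $K-2-2n\ge K/5$ zeros of $W$. Lemma 3 applies to $W$.

In case (ii), $|D|\le CK^{-10K}$ and $|D'''|\le C$ on $I$. Finite differences with step $K^{-10K/3}$ give $|D'|+|D''|\le CK^{-10K/3}$. The same bound holds on $I$ for

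$$W=(B_0^2LM_0M_1)^2(D''\varphi'-D'\varphi'').$$

Let $\Pi$ be the Lagrange interpolant of $W$ at $K$ equally spaced points of $I$. On $|z|\le K$,

$$|\Pi|\le CK\cdot K^{-10K/3}(CK^2)^K\le e^{-K}.$$

Lemma 3 applies to $W-\Pi$. In both cases,

$$|W|\le2e^{-K}\quad\text{on }|z|\le\delta K. \tag{12}$$

*Zeros and poles pair up.* Let $R=\delta_2K/\log K$. Apply Cartan's estimate to $F(x_*+\cdot)/F(x_*)$, with radius $4R$ and $\eta=K^{-4}$. For a small constant $\delta_2$, it gives

$$\log|F|\ge-CR\log K\ge-K/3$$

on $|z|\le3R$, outside discs of total radius at most $K^{-3}$. Enlarge these slightly, and repeatedly replace two intersecting discs by one containing disc whose radius is the sum of theirs. We obtain disjoint closed discs of total radius at most $2K^{-3}$, and the bound holds outside their interiors.

On the boundary of any disc that meets $|z|\le2R$, (12) gives $|J'-\ell_0'|\le1$. The integral of $J'$ around this boundary is zero. The integer $(2\pi i)^{-1}\oint\ell_0'$ thus has modulus less than one, so the disc contains equally many zeros of $M_0$ and $L$.

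All zeros of $M_0L$ in $|z|\le2R$ lie in these discs. We can therefore pair the zeros $a_i$ of $M_0$ with the zeros $w_i$ of $L$ in these discs so that $|a_i-w_i|\le4K^{-3}$.

*Conclusion under Assumption 2.* Condition (ii) of Lemma 4 holds, so $\ell_0$ oscillates by at most $C/R$ on $I$.

*Conclusion in general.* By Jensen's formula, $M_0L$ has $O(R)$ zeros in $|z|\le3R$. Combine this with Cartan's estimate for $L$, with radius $2R$ and $\eta=1/8$. We find $R'\in[R,2R]$ such that the circle $|z|=R'$ is at distance at least $c$ from all zeros, and $|L|\ge e^{-CR}$ on it. This circle separates no pair. Taking the product over the pairs inside it, define

$$G(z)=\frac{M_0(z)}{L(z)}\prod_i\frac{z-w_i}{z-a_i}.$$

The function $G$ is analytic and zero-free on the disc. The product is $1+O(K^{-2})$ on the circle. It is also $1+O(K^{-2})$ on the real axis, because transforms of nonzero positive measures on $[-1,1]$ have no zeros with $|\operatorname{Im}z|<\pi/2$.

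It follows that $\log|G|\le CR$ on the disc and $\log|G(0)|\ge-C$. The Borel–Carathéodory inequality gives $|(\log G)''|\le C/R$ on $|z|\le R/2$.

On the real diameter, $\chi=\log|G|=\ell_0+O(K^{-2})\le1$, and $\chi\ge-C$ on $I$. For $\gamma\in I$, Taylor's theorem gives

$$1\ge\chi(\gamma\pm\sqrt R)\ge-C\pm\sqrt R\,\chi'(\gamma).$$

Thus $|\chi'|\le C/\sqrt R$, and $\ell_0$ oscillates by at most $C/\sqrt R$ on $I$.

Exchanging the arms replaces $N$ by $-N$ and changes the bound in hypothesis (ii) by at most a constant factor. The same estimates therefore hold for $\ell_1$, and hence for $\theta=\ell_1/\ell_0$. ∎

*Proof of Theorem 4.* By Lemma 1, $|\theta-\varphi|\le\epsilon$ on the cube. Restrict to a segment $\{sv:|s|\le\Gamma\}$ with $\|v\|_\infty=1$. This is the scalar problem for $v^\top Z\in[-1,1]$, which is trivial if $v^\top Z$ is constant. Apply Lemma 5(ii) with the largest $K$ such that $\epsilon\le K^{-10K}$, so that $K\asymp\Lambda/\log\Lambda$. The segments cover the cube and all contain the origin. This proves both upper bounds.

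For the lower bound, use (4) with Proposition 2. Condition (7) holds for small $\delta_0$. By (6), both $S_1(t,\gamma)$ and its time derivative differ from those of $e^{-t\{1+\delta_0u(\gamma)\}}$ by at most $C(C/K)^K$, uniformly on $[0,1]\times I$. Hence

$$h_1(t,\gamma)/h_0(t,\gamma)=1+\delta_0u(\gamma)+O\{(C/K)^K\}.$$

Condition (8) holds when $K$ is a sufficiently large multiple of $\Lambda/\log\Lambda$, and $\theta(\Gamma)-\theta(-\Gamma)\ge c/K$. ∎

*Proof of Theorem 3.* The upper bounds in (a) and (b) follow from Lemmas 1 and 5(i). The lower bound in (a) follows from (4) and Proposition 2.

For (c), the functions $L,M_{a,1},B_0$ and $|\ell_0|$ are bounded away from zero on the cube, as in Lemma 5. The transforms have bounded derivatives nearby. So $\theta-\varphi$ is holomorphic and uniformly bounded on a fixed complex neighborhood of the cube. It vanishes at every site.

Fix a small $\delta_3>0$ and consider any cubical block of $\lfloor\delta_3n\rfloor^q$ adjacent subcubes. Let $k$ be the largest integer with $c_q(k+1)\le\lfloor\delta_3n\rfloor$. By Cauchy's estimates, the Taylor polynomial of degree $k$ at the center approximates $\theta-\varphi$ on the block to within $C(C\delta_3)^{k+1}$. The polynomial is at most this large at the sites. The Madych–Nelson inequality then gives

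$$|\theta-\varphi|\le C(C\delta_3)^{k+1}\{1+e^{2qc_q(k+1)}\}\le e^{-cn}$$

on the block, for small enough $\delta_3$. These blocks cover the cube. The upper bound in Theorem 4 used (8) only through a uniform bound on $|\theta-\varphi|$, so it applies with $\Lambda=cn$ and gives $\mathrm{Het}_K\le C(\log n)/\sqrt n$. ∎
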